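# Estimating subgradients of nonsmooth convex functions by deterministic polling: optimal accuracy and iteration complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplex gradients on well-poised sets recover the gradient at points of strict differentiability. We determine what any deterministic use of exact function values can achieve for convex functions without that assumption. Suppose that all subgradients lie in an unknown ball of radius one in $\mathbb R^n$, and that a method performs $r$ successive polls of $N$ arbitrary points each. For large $n$ and $N\geqslant n^2$, the smallest worst-case error in estimating a subgradient is governed by $t=r\log N/n$. It is $\Theta(t^{-1/2})$ for $t\leqslant1$ and decays as $e^{-\Theta(t)}$ for large $t$. Thus one poll needs exponentially many points to achieve a bounded error, whatever its geometry. We then show that minimizing a 1-Lipschitz convex function over the unit ball to accuracy $\epsilon$ takes $\Theta(n/(\epsilon^2\log N))$ deterministic polls, provided that $n$ is large, $n^2\leqslant N\leqslant e^{cn}$ and $\sqrt{\log N/n}\leqslant\epsilon\leqslant1/100$.

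*Keywords:* derivative-free optimization; simplex gradients; direct search; nonsmooth analysis; parallel complexity; optimal transport.

## 1. Introduction

Direct search methods, such as those of Audet & Dennis (2002, 2006), evaluate the objective function on a finite poll set at each iteration. The values can be turned into a simplex gradient and used to guide later polls (Custódio & Vicente, 2007). Custódio *et al.* (2008) asked what such a vector means for a nonsmooth function. They showed that it approaches the gradient when the limit point is one of strict differentiability. For Lipschitz functions they obtained directional inequalities which, in the regression case, contain a least squares residual.

This leaves open whether better sample sets or better formulae would yield true subgradients, and at what cost. We answer this question for convex functions and for all deterministic methods. A method may perform $r$ polls, each of $N$ arbitrary points, and process the exact values in any way. Our two main results hold for large $n$ and $N\geqslant n^2$.

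The first concerns functions whose subgradients all lie in an unknown ball of radius one. The optimal error $E$ in estimating a subgradient, at a point of the method's choice, satisfies

$$c\,t^{-1/2}e^{-Ct}\leqslant E\leqslant C\,t^{-1/2}e^{-ct},\qquad t=\frac{r\log N}{n},$$

with absolute constants $c,C>0$. A bounded error therefore requires $2^{\Omega(n)}$ points in a single poll, or $\Omega(n/\log n)$ polls of polynomial size. For a smooth function, one poll of $n+1$ points is enough.

The second result shows that this cost must be paid repeatedly during optimization. If $N\leqslant e^{cn}$ and $\sqrt{\log N/n}\leqslant\epsilon\leqslant1/100$, then

$$\Theta\!\left(\frac{n}{\epsilon^2\log N}\right)$$

polls are necessary and sufficient to minimize a 1-Lipschitz convex function over the unit ball to accuracy $\epsilon$. In particular, polls of polynomial size must number $\Omega(n^2/\log^2n)$ at accuracy $n^{-1/2}$.

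Several positive results on subgradients are known. Khan & Yuan (2020) obtain a Clarke subgradient from four directional derivatives when $n=2$. Audet & Hare (2016) reconstruct polyhedral subdifferentials from directional derivatives. The lexicographic derivatives of Nesterov (2005) and the discrete gradients of Bagirov *et al.* (2008) treat the coordinates successively at separated scales, an idea that we also use. Lee *et al.* (2018) obtain an approximate subgradient of a convex function from one batch of $O(n)$ evaluations placed at random. Our first result shows that such a batch has no deterministic substitute of subexponential size.

For minimization from exact values, Kerger (2026) proved that deterministic methods need $\Omega(n^2/\log n)$ evaluations at an accuracy of order $n^{-1/2}$, nearly matching the method of Protasov (1996). Zhang *et al.* (2026) obtained nearly optimal bounds for randomized methods. These bounds count evaluations, and give no nontrivial bound on the number of polls once $N\geqslant n^2$. The parallel lower bounds of Nemirovski (1994) and Bubeck *et al.* (2019) do count rounds. They hold even when subgradients are supplied, so they cannot exceed $O(\epsilon^{-2})$. Ours is larger by the factor $n/\log N$.

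Section 2 describes the model. Section 3 proves the lower bounds for subgradient estimation, and Section 4 gives a matching scheme. Section 5 treats minimization, and Section 6 discusses the scope of the results.

## 2. Simplex gradients and polling methods

Norms are Euclidean, $B(x;\Delta)$ is a closed ball and $B=B(0;1)$. The symbols $c$, $C$ and $n_0$ denote positive absolute constants. For a vector $w$, we write $f-w$ for the function $x\mapsto f(x)-w^{\mathrm T}x$. Let

$$\mathcal F_n=\{f\colon\mathbb R^n\to\mathbb R\ \text{convex}: f-w\text{ is 1-Lipschitz for some }w\in\mathbb R^n\}.$$

The vector $w$ is unknown and may be large. The normalization fixes only how far $f$ is from being affine.

Consider a sample set $\{y^0,\dots,y^q\}$ of radius $\Delta$, with $q\geqslant n$. It is $\Lambda$-poised in the sense of Custódio *et al.* (2008) if the singular values of $[y^1-y^0\ \cdots\ y^q-y^0]/\Delta$ are at least $1/\Lambda$. The simplex gradient $\nabla_sf(y^0)$ is the least squares solution $g$ of $(y^i-y^0)^{\mathrm T}g=f(y^i)-f(y^0)$, $i=1,\dots,q$. For $f\in\mathcal F_n$, the vector $w$ satisfies each equation to within $\Delta$, so

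$$\|\nabla_sf(y^0)-w\|\leqslant\Lambda\sqrt q .$$

The squared singular values add up to at most $q$, and hence $\Lambda\sqrt q\geqslant\sqrt n$. To see how much of this factor is intrinsic, we drop all restrictions on geometry and formula.

**DEFINITION 2.1** An *$(N,r)$-method* is a deterministic procedure that performs at most $r$ polls. In each poll it selects at most $N$ points of $\mathbb R^n$, depending arbitrarily on the values received in earlier polls, and receives the exact values of $f$ there.

When the task is to estimate a subgradient, the method returns a point $x$ and a vector $g$. We set

$$E(n,N,r)=\inf_{(N,r)\text{-methods}}\ \sup_{f\in\mathcal F_n}\ \operatorname{dist}(g,\partial f(x)).$$

We will use three standard facts. Here $\gamma_H$ is the standard Gaussian probability measure supported on a subspace $H$.

**(F1)** If $A\subseteq H$ is closed and $\gamma_H(A)>0$, then $\gamma_H\{w:\operatorname{dist}(w,A)\geqslant\rho\}\leqslant e^{-\rho^2/4}/\gamma_H(A)$ for all $\rho>0$ (Maurey, 1991).

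**(F2)** If $S=-S$ is closed and convex and $H'$ is a linear hyperplane of $H$, then $\gamma_{H'}(S)\geqslant\gamma_H(S)$. Indeed, the Gaussian measure of a section parallel to $H'$ is an even, log-concave function of its offset (Prékopa, 1973), so it is largest at zero.

**(F3)** In dimension $k$, the unit sphere has a $\frac12$-net of at most $5^k$ points. For $0<\xi\leqslant1$, the unit ball has a $\xi$-net of at most $(3/\xi)^k$ points that contains the origin.

## 3. Sample sets, cells and nonsmooth functions

Let $Y$ be a finite set containing the origin, with values $v(y)$, $y\in Y$, and $v(0)=0$. Define

$$\phi(p)=\max_{y\in Y}\{p^{\mathrm T}y-v(y)\}.$$

The *cell* of $y\in Y$ is the closed convex set

$$\mathcal C(y)=\{p:p^{\mathrm T}y-v(y)=\phi(p)\}=\{p:v(y)+p^{\mathrm T}(z-y)\leqslant v(z)\ \ \forall z\in Y\}.$$

It consists of the subgradients at $y$ that the data allow. If we choose $p_y\in\mathcal C(y)$ for every $y\in Y$, then

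$$F(x)=\max_{y\in Y}\{v(y)+p_y^{\mathrm T}(x-y)\}\tag{3.1}$$

is convex, agrees with $v$ on $Y$, and has all its subgradients in the convex hull of the $p_y$.

We will answer polls so that every cell remains large. Kerger (2026) keeps sets of possible slopes large by answering one query at a time, using quantiles. We need to answer a whole poll at once. We do so by adapting the variational construction of cells with prescribed measures from semi-discrete optimal transport (see Aurenhammer *et al.*, 1998).

**LEMMA 3.1** Let $\mu$ be a probability measure on $\mathbb R^n$ with finite first moment. Let $y_1,\dots,y_M\notin Y$ be distinct and let $0<\theta<1/M$. Values can be assigned to these points so that, after they are added to $Y$,

(i) $\mu(\mathcal C(y_j))\geqslant\theta$ for every $j$;

(ii) the set on which $\phi$ has strictly increased has measure at most $M\theta$.

*Proof.* With $\phi$ defined by the old data, consider the convex function

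$$\Psi(a)=\int\max\Big\{\phi(p),\ \max_j(p^{\mathrm T}y_j-a_j)\Big\}\,\mathrm d\mu(p)+\theta\sum_ja_j,\qquad a\in\mathbb R^M.$$

Put $b=\max\{0,-\min_ja_j\}$. The integral is at least $b-A$, where $A$ does not depend on $a$. Hence

$$\Psi(a)\geqslant-A+(1-M\theta)b+\theta\sum_j(a_j+b).$$

Since $b\geqslant0$ and $a_j+b\geqslant0$, the function $\Psi$ is coercive. Let $a$ be a minimizer and set $v(y_j)=a_j$.

The integrand is Lipschitz in $a$, uniformly in $p$, so one-sided derivatives can be taken under the integral. The derivative along $-e_j$ is $\mu(\mathcal C(y_j))-\theta$. The derivative along $(1,\dots,1)$ is

$$M\theta-\mu\{p:\max_j(p^{\mathrm T}y_j-a_j)>\phi(p)\}.$$

Both are non-negative at a minimizer. $\square$

**LEMMA 3.2** Let $0<\theta_0\leqslant1$ and $\theta_i=\theta_0(4N)^{-i}$. Starting from any data, answer $r$ polls of at most $N$ points, using Lemma 3.1 with $\theta=\theta_i$ in poll $i$. Points already in $Y$ keep their values. Then the set on which $\phi$ increases has measure at most $\theta_0/3$, and every added point ends with a cell of measure at least $\theta_r/2$.

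If some of the values are raised at the time they are assigned, the same conclusions hold, the second one for the points whose values were not raised.

*Proof.* After poll $i\geqslant0$, the function $\phi$ increases only on a set of measure at most $\sum_{l>i}N\theta_l\leqslant\theta_i/3$. A vector leaves a cell only when $\phi$ increases at that vector. So a cell created in poll $i$ keeps measure at least $2\theta_i/3$. Raising a new value can only enlarge the other cells and reduce the set on which $\phi$ increases. $\square$

### 3.1 *The case of few polls*

Although the cells have disjoint interiors, concentration of measure brings all of them close to one vector. Moreover, most vectors have this property, so the method cannot know which one will be used.

**THEOREM 3.3** Let $n,N,r\geqslant1$. For every $(N,r)$-method there are a vector $w$ and a piecewise linear convex function $f$, with $f(0)=0$ and all subgradients in $B(w;1)$, on which the output satisfies

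$$\|g-w\|\geqslant\sqrt{\frac{n}{48\,r\log(4N)}}.$$

*Proof.* Let $K=(4N)^r$ and $\rho=\sqrt{12\log K}$. Start from $Y=\{0\}$ and apply Lemma 3.2 with $\mu=\gamma_{\mathbb R^n}$ and $\theta_0=1$, giving the method the values $v/\rho$. This fixes its output $g$. There are at most $rN+1\leqslant K/2$ cells. Each of them, including that of the origin, has measure at least $1/(2K)$.

Let $\bar w$ be a standard Gaussian vector. By (F1), the probability that some cell is at distance $\rho$ or more from $\bar w$ is at most $(K/2)(2K)K^{-3}\leqslant1/4$.

For every $b\in\mathbb R^n$, a direct integration gives $\mathbb E\exp(-\frac32\|\bar w-b\|^2)\leqslant2^{-n}$. Therefore

$$\mathbb P\{\|\bar w-\rho g\|\leqslant\sqrt n/2\}\leqslant e^{3n/8}2^{-n}<3/4.$$

Fix $\bar w$ outside both events and choose $p_y\in\mathcal C(y)\cap B(\bar w;\rho)$ for every $y$. With $F$ as in (3.1), the function $f=F/\rho$ reproduces all the answers. It has the stated properties with $w=\bar w/\rho$. $\square$

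Thus, when $r\log(4N)=o(n)$, the output is far from every convex combination of subgradients of $f$, wherever these are taken. The obstruction also persists in the limit of small step sizes studied by Custódio *et al.* (2008).

**COROLLARY 3.4** Let $n\geqslant2$, let $d_1,\dots,d_N\in B$ and let $\Gamma\colon\mathbb R^N\to\mathbb R^n$ be any map, for instance the one defining the simplex gradient. Put

$$g(x,\alpha)=\Gamma\Big(\big([f(x+\alpha d_i)-f(x)]/\alpha\big)_{i=1}^N\Big).$$

There is a maximum $f$ of finitely many linear functions, with $\partial f(0)$ contained in a ball of radius $\sqrt5$, such that for all $\alpha>0$

$$\operatorname{dist}\big(g(2\alpha e_n,\alpha),\partial f(0)\big)\geqslant\sqrt{\frac{n-1}{48\log(4N)}}-1.$$

*Proof.* Write $2e_n+d_i=\tau_i(y_i,1)$, where $\tau_i\geqslant1$ and $\|y_i\|\leqslant1$. Suppose that $f$ is positively homogeneous and that $h=f(\cdot,1)$ vanishes at the origin. Then $g(2\alpha e_n,\alpha)=\Gamma((\tau_ih(y_i))_i)$ for all $\alpha>0$. The first $n-1$ components of this vector define an $(N,1)$-method for $h$.

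The proof of Theorem 3.3 supplies a vector $w$ and a function $h(z)=\max_y\{p_y^{\mathrm T}z+a_y\}$. Here $y$ ranges over $0,y_1,\dots,y_N$, $\|p_y-w\|\leqslant1$ and $a_y=h(y)-p_y^{\mathrm T}y$. In particular,

$$|a_y|\leqslant|h(y)-w^{\mathrm T}y|+\|p_y-w\|\,\|y\|\leqslant2.$$

Take $f(z,\tau)=\max_y\{p_y^{\mathrm T}z+a_y\tau\}$. Then $\partial f(0)\subseteq B(w;1)\times[-2,2]$, and the result follows. $\square$

### 3.2 *The case of many polls*

When $r\log N$ is of order $n$ or larger, we use volume in place of concentration.

**THEOREM 3.5** Let $n,N,r\geqslant1$. For every $(N,r)$-method there is a 1-Lipschitz convex function on which the output satisfies

$$\operatorname{dist}(g,\partial f(x))\geqslant\tfrac14(4N)^{-(r+1)/n}.$$

*Proof.* Start from $Y=\{0\}$ and apply Lemma 3.2 with $\mu$ uniform on $B$ and $\theta_0=1$. Treat the returned point $x$ as one more poll. Every set $\mathcal C(y)\cap B$ then has at least the volume of a ball of radius $a=\frac12(4N)^{-(r+1)/n}$.

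Choose each $p_y$ in the interior of $\mathcal C(y)\cap B$. By the volume bound, we can require $\|p_x-g\|\geqslant a/2$. The function $F$ in (3.1) is 1-Lipschitz and reproduces the answers. For $y\neq x$, the interior choice of $p_y$ implies $v(y)+p_y^{\mathrm T}(x-y)<v(x)$. Hence $\partial F(x)=\{p_x\}$. $\square$

## 4. A polling scheme of optimal accuracy

A convex function is differentiable wherever a paraboloid touches it from above. The next lemma applies a discrete form of this classical fact to one block of coordinates per poll. The error in each block is made essentially proportional to that block of the subgradient, so the number of blocks does not affect the final accuracy.

**LEMMA 4.1** Let $f$ be convex on a Euclidean space that is the orthogonal sum of subspaces $V_1,\dots,V_m$ of dimension at most $k$. Suppose we are given $g^0$, $L>0$ and a ball $B(x^0;\Delta)$ on which $f-g^0$ is $L$-Lipschitz. Let $0<\eta\leqslant1$.

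Then $m$ polls, each of at most $(m+1)(180/\eta)^k$ points of this ball, produce a vector $g$ and a ball of positive radius inside $B(x^0;\Delta)$ on which $f-g$ is $\eta L$-Lipschitz. The points of the first poll do not depend on $g^0$.

*Proof.* Put $h=(f-g^0)/L$ and

$$\xi=\eta/60,\qquad\sigma=\xi^24^{-m},\qquad\Delta_1=\Delta/4,\qquad\Delta_{i+1}=\sigma\Delta_i/4.$$

Let $Z_i$ be a $\xi$-net of the unit ball of $V_i$ as in (F3), and let $D_i=\bigcup_{j=0}^m2^{-j}Z_i$. Poll $i$ evaluates the points $x^{i-1}+\Delta_id$, $d\in D_i$. Select $d_i\in D_i$ maximizing

$$\frac{h(x^{i-1}+\Delta_id)-h(x^{i-1})}{\Delta_i}-4\|d\|^2,\tag{4.1}$$

and set $x^i=x^{i-1}+\Delta_id_i$ and $s_i=8d_i$. All these points lie in $B(x^0;\Delta/2)$. Comparison with $d=0$ gives $\|d_i\|\leqslant1/4$. We return $g=g^0+Ls$, where $s=\sum_is_i$, and the ball $B(x^m;\Delta_{m+1})$.

Let $x$ belong to this ball and let $p\in\partial h(x)$, with component $p_i$ in $V_i$. Then $\|x-x^0\|\leqslant\Delta/2$, so $\|p\|\leqslant1$. Moreover, $\|x-x^i\|\leqslant2\Delta_{i+1}=\sigma\Delta_i/2$ for $1\leqslant i\leqslant m$. The subgradient inequality gives, for $d\in D_i$,

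$$h(x^{i-1}+\Delta_id)\geqslant h(x^i)+\Delta_i\,p_i^{\mathrm T}(d-d_i)-2\|x-x^i\|.$$

Together with the maximality of $d_i$ in (4.1), this yields

$$(p_i-s_i)^{\mathrm T}(d-d_i)\leqslant4\|d-d_i\|^2+\sigma\qquad\forall d\in D_i.\tag{4.2}$$

Let $a$ be the smallest of $1,\frac12,\dots,2^{-m}$ with $a\geqslant2\|d_i\|$. Then $a\leqslant\|s_i\|/2+2^{-m}$ and $\sigma\leqslant(\xi a)^2$. If $p_i\neq s_i$, let $e$ be the unit vector along $p_i-s_i$. The point $d_i+2\xi ae$ has norm at most $a$, so some $d\in aZ_i$ lies within $\xi a$ of it. For this $d$ we have $e^{\mathrm T}(d-d_i)\geqslant\xi a$ and $\|d-d_i\|\leqslant3\xi a$. Thus (4.2) gives

$$\|p_i-s_i\|\leqslant37\xi a\leqslant37\xi\big(\|s_i\|/2+2^{-m}\big).$$

Combining the blocks and using $\sqrt m\,2^{-m}\leqslant1/2$, we obtain

$$\|p-s\|\leqslant\tfrac{37}2\xi(\|s\|+1)\leqslant\tfrac{37}2\xi(\|p-s\|+2).$$

Since $\xi=\eta/60\leqslant1/60$, it follows that $\|p-s\|\leqslant\eta$. This holds for every subgradient of $h$ at every point of the returned ball, which proves the Lipschitz bound. $\square$

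We call this procedure a *sweep*. It requires an initial vector $g^0$, which we construct by repeatedly merging groups of coordinates.

**THEOREM 4.2** Let $n\geqslant n_0$, $N\geqslant n^2$, $r\geqslant1$ and $t=r\log N/n$. Then

$$c\,t^{-1/2}e^{-Ct}\leqslant E(n,N,r)\leqslant C\,t^{-1/2}e^{-ct}.$$

*Proof.* Since $\log(4N)\leqslant2\log N$, Theorems 3.3 and 3.5 give

$$E\geqslant(96t)^{-1/2}-1\qquad\text{and}\qquad E\geqslant e^{-4t}/4.$$

The first inequality for $t\leqslant1/384$, and the second otherwise, prove the lower bound.

For the upper bound, let

$$k=\min\Big\{n,\Big\lfloor\frac{\log(N/(2n))}{\log1260}\Big\rfloor\Big\},\qquad m=\lceil n/k\rceil.$$

For $n\geqslant n_0$, either $k=n$, or $k\geqslant c\log N$ and $m\leqslant Cn/\log N$. Split the coordinates into $m$ blocks of size at most $k$. Fix $w$ such that $f-w$ is 1-Lipschitz, and write $w_V$ for its component in a subspace $V$.

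*Stage 0.* In one poll, evaluate the origin and a $\frac12$-net of the unit sphere of each block $V$. Choose $g_V\in V$ with

$$|f(u)-f(0)-g_V^{\mathrm T}u|\leqslant1$$

for all $u$ in the net. This is possible because $w_V$ qualifies. Then $|(g_V-w_V)^{\mathrm T}u|\leqslant2$ on the net, and so $\|g_V-w_V\|\leqslant4$. Each block forms one group.

*Stage $i\geqslant1$.* Merge the groups in pairs, leaving one unchanged if their number is odd. On the span $V$ of a merged group, the sum of the two estimates is within $4\sqrt2$ of $w_V$. Subtracting it from $f|_V$ leaves a 7-Lipschitz function. A sweep on $f|_V$ with $\eta=1/7$ returns $g_V$ such that $f|_V-g_V$ is 1-Lipschitz on a ball of $V$. Since $f|_V-w_V$ is also 1-Lipschitz there, $\|g_V-w_V\|\leqslant2$. The bound of 4 is therefore preserved for every group.

The sweeps of stage $i$ are run side by side. They take at most $2^i$ polls of at most $2n\cdot1260^k\leqslant N$ points. Within $r$ polls we either reach a single group or complete a stage with $2^i>r/4$. At most $1+4m/r$ groups then remain. Adding their estimates and returning $x=0$, we get

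$$E\leqslant1+4\sqrt{1+4m/r}\leqslant C(1+t^{-1/2}).$$

This proves the upper bound for $t$ below any fixed constant. It remains to show that $E\leqslant Ce^{-ct}$ for large $t$, since the factor $t^{-1/2}$ can then be inserted by reducing $c$.

Suppose first that $k<n$. Then $r/m\geqslant ct$, so we may assume $r\geqslant4m$. Fewer than $4m$ polls produce a single group, and hence a vector $g$ such that $f-g$ is 5-Lipschitz. Each further sweep, started in the ball returned by the previous one, divides the Lipschitz constant by 7. Returning the centre of the last ball gives

$$E\leqslant5\cdot7^{4-\lfloor r/m\rfloor}\leqslant Ce^{-ct}.$$

If $k=n$, then $m=1$ and $N^{1/n}\geqslant1260$. Use sweeps with

$$\eta=180(4/N)^{1/n}\leqslant360N^{-1/n}\leqslant N^{-1/(6n)}.$$

Each takes one poll of at most $N/2$ points. The first can share its poll with stage 0, which uses at most $5^n+1\leqslant N/2$ points, because its points do not depend on $g^0$. Hence $E\leqslant5\eta^r\leqslant5e^{-t/6}$. $\square$

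The proof shows that *every* subgradient at the returned point is within the stated distance of $g$. All samples can be taken in $B$. Applying the scheme to $f(y^0+\Delta\,\cdot)/\Delta$ confines them to any prescribed ball $B(y^0;\Delta)$.

## 5. Applications in direct search methods

Definition 2.1 covers deterministic direct search methods whose poll sets have at most $N$ points. Opportunistic polling, in any deterministic order, reveals no more than complete polling. A search step of at most $N$ points chosen together counts as one more poll.

### 5.1 *Long sequences of unsuccessful iterations*

We now repeat the construction of Section 3 in phases. As in Nemirovski (1994), each phase introduces a new hidden direction. Here, however, each direction remains hidden for about $n/\log N$ polls.

**THEOREM 5.1** Let $n\geqslant n_0$ and $N\geqslant n^2$. Let $T$ be an integer with $1\leqslant T\leqslant n/(20000\log N)$, and let $r=\lfloor n/(200\log(4N))\rfloor$. For every $(N,Tr)$-method there are a piecewise linear, 1-Lipschitz convex function $f$ and a unit vector $u$ such that

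(i) $f(y)\geqslant f(0)$ at every sampled point $y$;

(ii) $f(x+\tau u)\leqslant f(x)-\tau/(96\sqrt T)$ for all $x\in\mathbb R^n$ and $\tau\geqslant0$.

*Proof.* Start from $Y=\{0\}$ and divide the polls into $T$ phases of $r$ polls. The method receives the values $v/(3\sqrt n)$. At the end of phase $j$ we choose a vector $w_j\neq0$ and create some affine functions, called *pieces*. Let $H_j$ be the orthogonal complement of $w_1,\dots,w_{j-1}$, so that $\dim H_j\geqslant n/2$. Let $F$ denote the maximum of the pieces created so far, with $F=-\infty$ initially.

*Answering the polls.* In phase $j$, apply Lemma 3.2 with $\mu=\gamma_{H_j}$ and $\theta_0=1/T$. If the value proposed for a new point $y$ is at most $F(y)$, assign $v(y)=F(y)$. Otherwise keep the proposed value and call $y$ *open*. At the end of the phase, every open point has a cell of measure at least $(4N)^{-r}/(2T)$.

*The cell of the origin.* Consider the symmetric convex set

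$$S=\mathcal C(0)\cap(-\mathcal C(0))=\{p:|p^{\mathrm T}y|\leqslant v(y)\ \ \forall y\in Y\}.$$

Initially $S=\mathbb R^n$. A vector $p$ leaves $S$ only if $\phi$ increases at $p$ or at $-p$. So $\gamma_{H_j}(S)$ falls by at most $2/(3T)$ during phase $j$. By (F2), it does not fall when $H_j$ is replaced by $H_{j+1}$. At the end we have $\gamma_{H_T}(S)\geqslant1/3$. In particular $S$ is nonempty, which forces

$$v(y)\geqslant0\qquad\forall y\in Y.\tag{5.1}$$

We count the origin among the open points of phase $T$. Its cell satisfies the same bound as the others.

*Ending a phase.* Call $w\in H_j$ *admissible* if $\sqrt n/2\leqslant\|w\|\leqslant2\sqrt n$ and $w$ is within $\sqrt n/4$ of $\mathcal C(y)\cap H_j$ for every open $y$. Under $\gamma_{H_j}$, the norm condition fails with probability at most $e^{-cn}$. By (F1), the distance condition fails with probability at most

$$(rN+1)\,2T(4N)^re^{-n/64}\leqslant2n\,e^{n/100-n/64}.$$

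For $n\geqslant n_0$, the admissible vectors therefore have measure at least $1-1/n$.

We select an admissible $w_j$ as described below. For each open $y$, take $p\in\mathcal C(y)\cap H_j$ with $\|p-w_j\|\leqslant\sqrt n/4$ and create the piece $v(y)+p^{\mathrm T}(x-y)$. The point then ceases to be open. The slope satisfies

$$\|p\|\leqslant3\sqrt n,\qquad p^{\mathrm T}w_j\geqslant n/8,\qquad p^{\mathrm T}w_i=0\quad(i<j).\tag{5.2}$$

*Selecting $w_j$.* Put $\beta=1/(144T)$. At the end of phase $j$, give a piece of slope $p$ created in phase $i\leqslant j$ the weight

$$\exp\big(-\beta\,p^{\mathrm T}(w_{i+1}+\dots+w_j)\big).$$

A new piece has weight one. If $w_j$ were drawn from $\gamma_{H_j}$, the total weight of the older pieces would be multiplied in expectation by at most $e^{9\beta^2n/2}$. Hence some admissible $w_j$ multiplies it by at most $e^{9\beta^2n/2}/(1-1/n)$. We select such a vector.

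There are at most $TrN+1\leqslant N^2$ pieces in all, and $(1-1/n)^{-T}\leqslant2$. The final total weight is thus at most $2N^2e^{9\beta^2nT/2}$. Each single weight obeys the same bound. For a piece created in phase $i$, this gives

$$-p^{\mathrm T}(w_{i+1}+\dots+w_T)\leqslant\frac{\log(2N^2)}\beta+\frac{9\beta nT}2\leqslant432\,T\log N+\frac n{32}\leqslant\frac n{16}.\tag{5.3}$$

*The final function.* Let $f=F/(3\sqrt n)$, with $F$ the maximum of all the pieces. By (5.2), $f$ is 1-Lipschitz.

A piece does not exceed $v$ at points sampled before its creation, because its slope lies in a cell. It does not exceed $v$ at later points, by the rule for answering. Every value $v(y)$ is attained, either by an earlier piece or by the piece created for $y$. So $f$ reproduces all the answers, and (5.1) proves (i).

Let $W=w_1+\dots+w_T$. The $w_j$ are orthogonal, so $\|W\|\leqslant2\sqrt{nT}$. By (5.2) and (5.3), every piece has $p^{\mathrm T}W\geqslant n/16$. Along $u=-W/\|W\|$, every affine piece of $f$ therefore decreases at a rate of at least

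$$\frac{n/16}{3\sqrt n\cdot2\sqrt{nT}}=\frac1{96\sqrt T}.$$

This proves (ii). $\square$

No deterministic ordering of the poll directions, by simplex gradients or otherwise, can thus guarantee a single improvement on the starting point $0$ within $Tr$ polls. This happens even though one direction gives uniform descent from every point.

### 5.2 *The optimal number of polls*

Let $R(n,N,\epsilon)$ be the least $r$ for which some $(N,r)$-method returns $\hat x\in B$ with $f(\hat x)-\min_Bf\leqslant\epsilon$ for every 1-Lipschitz convex function $f$ on $\mathbb R^n$.

**THEOREM 5.2** Let $n\geqslant n_0$, $n^2\leqslant N\leqslant e^{n/20000}$ and $0<\epsilon\leqslant1/100$. Then

$$R(n,N,\epsilon)\geqslant c\,\frac n{\log N}\,\min\Big\{\frac1{\epsilon^2},\frac n{\log N}\Big\}.$$

If, in addition, $\epsilon\geqslant\sqrt{\log N/n}$, then

$$c\,\frac n{\epsilon^2\log N}\leqslant R(n,N,\epsilon)\leqslant C\,\frac n{\epsilon^2\log N}.$$

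*Proof.* Apply Theorem 5.1 with

$$T=\big\lfloor\min\{(100\epsilon)^{-2},\ n/(20000\log N)\}\big\rfloor\geqslant1.$$

If a method uses fewer than $Tr$ polls, add one that evaluates $\hat x$. Then

$$f(\hat x)-f(u)\geqslant f(0)-f(u)\geqslant\frac1{96\sqrt T}>\epsilon.$$

Hence $R\geqslant Tr$, which gives both lower bounds.

For the upper bound, computing each subgradient to accuracy $\epsilon$ before moving would cost an extra factor $\log(1/\epsilon)$. We instead move after one sweep and apply the refinements as they arrive, in the manner of methods with delayed updates (Langford *et al.*, 2009). Set

$$J=\lceil\log_2(8/\epsilon)\rceil,\qquad M=\lceil144/\epsilon^2\rceil,\qquad\alpha=\frac1{6\sqrt M},\qquad k=\Big\lfloor\frac{\log(N/(2nJ))}{\log360}\Big\rfloor .$$

Under the assumptions, $J\leqslant M$, $J\leqslant C\log n$ and $c\log N\leqslant k\leqslant n$. Use $m=\lceil n/k\rceil$ coordinate blocks, and call $m$ consecutive polls an *epoch*.

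Let $x_1=0$. At the start of epoch $l\leqslant M$, begin a sequence of $J$ sweeps with $\eta=1/2$, one per epoch, from $g_l^0=0$, $L=1$ and the ball $B(x_l;\epsilon/8)$. The sequence produces nested balls and vectors $g_l^1,\dots,g_l^J$, with $g_l^j$ available at the end of epoch $l+j-1$. At most $J$ sweeps run at a time, so each poll has at most $2nJ\cdot360^k\leqslant N$ points.

Let $p_l$ be a subgradient at the centre of the last ball of this sequence. Then $\|p_l-g_l^j\|\leqslant2^{-j}$ for $0\leqslant j\leqslant J$. The corrections $\delta_l^j=g_l^j-g_l^{j-1}$ thus have norm at most $3\cdot2^{-j}$. At the end of epoch $i\leqslant M+J-1$, put

$$G_i=\sum_{l+j-1=i}\delta_l^j,\qquad x_{i+1}=P_B(x_i-\alpha G_i),$$

where $P_B$ is the projection onto $B$. Note that $\|G_i\|\leqslant3$.

Let $x_*$ minimize $f$ over $B$. Summing the inequalities $\|x_{i+1}-x_*\|^2\leqslant\|x_i-\alpha G_i-x_*\|^2$ over the at most $2M$ epochs gives

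$$\sum_iG_i^{\mathrm T}(x_i-x_*)\leqslant\frac1{2\alpha}+9\alpha M.$$

Since $\|x_{l+j-1}-x_l\|\leqslant3\alpha(j-1)$ and $\sum_{j\geqslant1}(j-1)2^{-j}=1$, we also have

$$\sum_iG_i^{\mathrm T}(x_i-x_*)=\sum_{l,j}(\delta_l^j)^{\mathrm T}(x_{l+j-1}-x_*)\geqslant\sum_{l=1}^M(g_l^J)^{\mathrm T}(x_l-x_*)-9\alpha M.$$

Finally, $p_l$ is a subgradient at a point within $\epsilon/8$ of $x_l$, and $\|p_l-g_l^J\|\leqslant\epsilon/8$. Hence

$$(g_l^J)^{\mathrm T}(x_l-x_*)\geqslant f(x_l)-f(x_*)-\epsilon/2.$$

By convexity, the average $\hat x$ of $x_1,\dots,x_M$ satisfies

$$f(\hat x)-f(x_*)\leqslant\frac1{2\alpha M}+18\alpha+\frac\epsilon2=\frac6{\sqrt M}+\frac\epsilon2\leqslant\epsilon.$$

The method uses at most $2Mm\leqslant Cn/(\epsilon^2\log N)$ polls. $\square$

Protasov's sequential method needs $O(n^2\log n\,\log(1/\epsilon))$ evaluations (Protasov, 1996). If $\epsilon\leqslant n^{-1/2}$ and both $N$ and $1/\epsilon$ are polynomial in $n$, Theorem 5.2 shows that deterministic parallel evaluation can improve on it by at most a factor $O(\log^4n)$.

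## 6. Concluding remarks

For deterministic methods on nonsmooth convex functions, the size of a poll counts only through its logarithm once $N\geqslant n^2$. The factor $\sqrt n$ in the error bound for a simplex gradient can be reduced to order $\sqrt{n/\log N}$ by one poll of subexponential size, and no further. In the range of Theorem 5.2, minimization costs the $\epsilon^{-2}$ steps of the subgradient method multiplied by the $n/\log N$ polls needed for one rough subgradient.

The lower bounds apply to every larger class of functions, and to inexact values. The upper bounds rely on convexity and exact values. Their step sizes shrink very quickly, and we make no claim about their performance in floating-point arithmetic. The lower bounds do not cover randomized methods such as LTMADS. The exact order of $R(n,N,\epsilon)$ for $\epsilon<\sqrt{\log N/n}$ is not determined here.
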